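\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\vabs}{\widehat{v}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Monotonicity in Connected Cake-cutting: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval is to be divided among $n$ agents with non-negative, absolutely continuous value measures, each of whom needs a connected piece. Segal-Halevi and Sziklai proved that the \emph{relative-equitable} rule is weakly-Pareto-optimal, proportional and population-monotonic, though not resource-monotonic. We give a short, self-contained proof. The main step is the existence of an equitable partition in any prescribed order of the agents. The known short proofs of this fact invoke the Borsuk--Ulam theorem, Brouwer's theorem or Sperner's lemma. We replace them by one extremal choice: among the partitions whose values weakly increase from left to right, one with the largest sum of cut-points is equitable. We also shorten the proofs of their results on the absolute-equitable rule and the two-agent rightmost-mark rule, and derive both of their impossibility theorems from a single example.
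\end{abstract}

\section{Introduction}

A rule for dividing land or time may have to be applied more than once, because more of the resource turns up or because a claimant withdraws. Such changes are good news for the remaining agents, so it is natural to ask that none of them loses. This requirement is called \emph{resource-monotonicity} (RM) in the first case and \emph{population-monotonicity} (PM) in the second.

\citet{SS} studied these axioms for cake-cutting with connected pieces. Their central object is the \emph{relative-equitable rule}. It gives all agents the same fraction of the cake, each by his own measure, and makes this fraction as large as possible. Their main theorem (Theorem 6.2 in the arXiv version, whose numbering we use) says that this rule is weakly-Pareto-optimal, proportional and PM, but not RM.

The hard part of their proof is to show that the cake can be partitioned into intervals of equal value to their owners, in a prescribed order. An agent may regard whole stretches of the cake as worthless, so a target value does not determine the cuts, and the cuts may jump as the target rises. Segal-Halevi and Sziklai overcome this with the Borsuk--Ulam theorem, and alternatively with a two-phase moving-knife procedure.

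\subsection{Results}

We prove the main theorem under its original assumptions, for any number of agents (Theorem~\ref{thm:rel}). The new step is the proof of Lemma~\ref{lem:exist}. We relax the equalities between the agents' values to a chain of inequalities, which is trivial to satisfy, and push the cuts as far right as the chain allows. If some inequality were strict, a single cut could be pushed further. There is no target value, and worthless stretches need no separate treatment. The only theorems used in the paper are the extreme value theorem and the intermediate value theorem in one variable.

The same argument handles the absolute-equitable rule (Theorem~\ref{thm:abs}). We also simplify two other parts of their paper, on which the main theorem does not depend. One cake and one argument show that a proportional Pareto-optimal rule can be neither RM nor PM (Theorem~\ref{thm:neg}). One formula for the utilities removes the case analysis from the treatment of the two-agent rightmost-mark rule (Theorem~\ref{thm:mark}). The results are those of \citet{SS}; our contribution lies in the proofs. We do not revisit their survey of classic protocols, their exactly-proportional benchmark, or their characterization of the rightmost-mark rule.

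Section~\ref{sec:related} discusses earlier proofs and Section~\ref{sec:model} fixes the notation. Section~\ref{sec:neg} contains the impossibility result. Section~\ref{sec:pos}, which can be read independently of it, begins with the main theorem. Section~\ref{sec:concl} compares the old and new arguments.

\section{Related Work}\label{sec:related}

Connected proportional divisions go back to the procedure of Banach and Knaster, reported by \citet{St}; see also \citet{DS}. We reproduce their argument where it is needed. Monotonicity axioms in fair allocation are surveyed by \citet{Th}.

\subsection{Equitable divisions}

The existence of connected equitable partitions has been proved in several ways. Two early proofs avoid fixed-point theory. \citet{CDP} treat every ordering of the agents by means of generalized inverse functions, and show that some ordering gives a proportional partition. The proof of \citet{AD} is the closest to ours, since it too rests on compactness. They start from partitions that maximize the smallest value, and then need a second stage in which boundaries are shifted to level the other values. We maximize a linear function over a different set, where every maximizer is already equitable.

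Later proofs gain brevity from topological theorems. \citet{Ch} and \citet{SS} use the Borsuk--Ulam theorem, \citet{BSV} use Sperner's lemma, and \citet{BV} use Brouwer's theorem. The last two papers also cover non-negative valuations that are not monotone. Our argument does not, and the theorems considered here do not require it.

The idea of solving equations by taking an extreme solution of the corresponding inequalities is classical. It underlies Perron's method for the Dirichlet problem and the fixed-point theorem of \citet{Ta}. We are not aware of an earlier use of it for equitable cake-cutting. Our second step, Lemma~\ref{lem:maxmin}, is known. Its statement is due to \citet{AD}, and its proof condenses the comparison of two partitions in \citet[Lemma 7]{CDP} and \citet[Lemma 6.2]{SS}. The axioms are deduced from it along the lines of \citet{SS}.

\section{Model}\label{sec:model}

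\subsection{Cake-cutting}

A \emph{problem} $\Gamma$ consists of a set $N$ of $n\ge 1$ agents, a cake $C=[0,c]$, and for each agent $i$ a finite non-negative Borel measure $\vabs_i$ on $[0,\infty)$. Each $\vabs_i$ is absolutely continuous and satisfies $\vabs_i(C)>0$. We call $\vabs_i(S)$ the \emph{absolute} value of $S$, and $v_i(S)=\vabs_i(S)/\vabs_i(C)$ its \emph{relative} value. The value of an interval is continuous in its endpoints. Single points are worthless, and we ignore who owns them.

A \emph{division} $X=(X_i)_{i\in N}$ gives the agents non-overlapping intervals of $C$, possibly of length zero.\footnote{\citet{SS} allow arbitrary Borel pieces, the utility of a piece being the supremum of the values of the intervals inside it. This makes no difference. The components of a piece have summable values, so one of them is the most valuable, and keeping only that one preserves the utility.} A \emph{partition} is a division that covers $C$. Every division extends to a partition, by attaching the unallocated intervals to adjacent pieces. A \emph{$\pi$-partition} is a partition whose pieces appear from left to right in the order $\pi$. When the agents are numbered in this order, it is described by its cut-points:
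\[
0=x_0\le x_1\le\dots\le x_n=c,\qquad X_i=[x_{i-1},x_i].
\]
A division $X$ is:
\begin{itemize}
\item \emph{proportional} (PROP) if $v_i(X_i)\ge 1/n$ for all $i$;
\item \emph{envy-free} (EF) if $v_i(X_i)\ge v_i(X_j)$ for all $i,j$;
\item \emph{Pareto-optimal} (PO) if no division raises one agent's value without lowering another's;
\item \emph{weakly-Pareto-optimal} (WPO) if no division raises the values of all agents.
\end{itemize}
A \emph{rule} $R$ maps each problem $\Gamma$ to a non-empty set $R(\Gamma)$ of divisions. It has one of these properties if all the divisions it returns do. It is \emph{essentially single-valued} if each agent gets the same value in all divisions of $R(\Gamma)$.

\subsection{Monotonicity}

A \emph{cake-enlargement} of $\Gamma$ is obtained by increasing $c$, and a \emph{population-reduction} by removing agents. The measures $\vabs_i$ stay the same. Given such a problem $\Gamma'$ and divisions $X\in R(\Gamma)$, $Y\in R(\Gamma')$, consider the condition
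\begin{equation}\label{eq:mono}
\vabs_i(Y_i)\ge \vabs_i(X_i)\quad\text{for every agent $i$ of $\Gamma'$.}
\end{equation}

\begin{definition}
A rule $R$ is RM if, whenever $\Gamma'$ is a cake-enlargement of $\Gamma$, each $X\in R(\Gamma)$ satisfies \eqref{eq:mono} with some $Y\in R(\Gamma')$, and each $Y\in R(\Gamma')$ satisfies \eqref{eq:mono} with some $X\in R(\Gamma)$. It is PM if the same holds for population-reductions.
\end{definition}

\begin{remark}
The choice of quantifiers will not matter. Our proofs of monotonicity give \eqref{eq:mono} for all pairs $X,Y$, and in our counterexamples it fails for all pairs.
\end{remark}

In the examples, the cake is a row of unit-length slices. A table lists their absolute values, and each value is spread uniformly over its slice.

\section{Negative Results}\label{sec:neg}

The next theorem combines Theorems 5.1 and 5.2 of \citet{SS}. From their Example 5.1 we borrow the device of an agent who values a single slice and thereby acts as a barrier.

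\begin{theorem}\label{thm:neg}
Let $n\ge2$. Every proportional and Pareto-optimal rule violates resource-monotonicity with $n$ agents, and violates population-monotonicity in a reduction from $n+1$ agents to $n$.
\end{theorem}

\begin{proof}
For $n=2$, take the following cake.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
Slice & 1&2&3&4&5&6\\ \hline\hline
Alice & 1&0&1&0&0&1\\ \hline
Bob & 0&3&0&1&0&0\\ \hline
Carl & 0&0&0&0&1&0\\ \hline
\end{tabular}
\end{center}
In $\Gamma_1$, Alice and Bob divide slices 1--4. In $\Gamma_2$, all three agents divide the whole cake. In $\Gamma'$, Alice and Bob divide the whole cake. Thus $\Gamma'$ is a cake-enlargement of $\Gamma_1$ and a population-reduction of $\Gamma_2$.

In both $\Gamma_1$ and $\Gamma_2$, PROP gives Bob more than 1, so he holds part of slice 2. Carl, if present, holds part of slice 5. Alice cannot cross these barriers, so she gets at most 1. But she can have slice 1 while all the others get everything they value. Hence, by PO, Bob gets 4. To get 4 in $\Gamma'$ he would need slices 2--4, leaving Alice at most $1<3/2$, contrary to PROP. So Bob loses in both changes.

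For $n>2$, replace Bob's 3 by $n+1$ and attach $n-2$ pairs of slices on the left, in all three problems. In each pair the first slice is worth 1 to Alice, the second is worth 1 to a new agent who values nothing else, and all other values are 0. In $\Gamma_1$ and $\Gamma_2$, Bob gets at least $(n+2)/(n+1)>1$ and each new agent is another barrier. As before, Alice gets at most 1 and PO gives all the others everything they value. If none of them lost in $\Gamma'$, Alice would get at most $1<(n+1)/n$ there, contrary to PROP.
\end{proof}

\section{Positive Results}\label{sec:pos}

\subsection{Relative-equitable rule: WPO+PM+PROP}

To treat both equitable rules at once, we let $w_i$ stand either for $v_i$ for all agents, or for $\vabs_i$ for all agents.

\begin{definition}
A division $X$ is \emph{equitable}, with \emph{value} $t$, if $w_i(X_i)=t$ for all $i$. The rule that returns all equitable divisions of maximum value is the \emph{relative-equitable rule} when $w_i=v_i$, and the \emph{absolute-equitable rule} when $w_i=\vabs_i$.
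\end{definition}

\begin{lemma}\label{lem:exist}
Every ordering $\pi$ of the agents admits an equitable $\pi$-partition.
\end{lemma}

\begin{proof}
Number the agents in the order $\pi$, and consider the $\pi$-partitions with
\begin{equation}\label{eq:chain}
w_1(X_1)\le w_2(X_2)\le\dots\le w_n(X_n).
\end{equation}
Giving the whole cake to agent $n$ is one of them. Their vectors of cut-points form a closed and bounded set, so one of them, $X$, maximizes $x_1+\dots+x_{n-1}$.

Suppose that $w_i(X_i)<w_{i+1}(X_{i+1})$ for some $i$. Then $X_{i+1}$ has positive value, so $x_i<x_{i+1}$. Move $x_i$ to the right, by so little that these two strict inequalities persist. Only two terms of \eqref{eq:chain} can change. The term $w_i(X_i)$ weakly increases, so it is still at least every term on its left. The term $w_{i+1}(X_{i+1})$ weakly decreases, so it is still at most every term on its right. Thus \eqref{eq:chain} still holds and the sum of the cut-points has grown, a contradiction. Hence $X$ is equitable.
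\end{proof}

Fix one equitable $\pi$-partition for each of the $n!$ orderings, and let $e(\Gamma)$ be the largest of their values.

\begin{lemma}\label{lem:maxmin}
In every division $Y$, some agent $k$ has $w_k(Y_k)\le e(\Gamma)$.
\end{lemma}

\begin{proof}
We may assume that $Y$ is a partition, since extending it lowers no value. Number the agents in its order, and let $X$ be the fixed equitable partition with that order. As $y_n=x_n$, there is a first index $k\ge1$ with $y_k\le x_k$. Then $y_{k-1}\ge x_{k-1}$ (for $k=1$ both are 0). So $Y_k\subseteq X_k$, and $w_k(Y_k)\le w_k(X_k)\le e(\Gamma)$.
\end{proof}

In particular, $e(\Gamma)$ is the maximum value of an equitable division. Both rules are therefore well defined and essentially single-valued, and
\begin{equation}\label{eq:maxmin}
e(\Gamma)=\max_{Y}\ \min_{i\in N}\ w_i(Y_i),
\end{equation}
where $Y$ ranges over all divisions. The value $e(\Gamma)$ is attained by an equitable \emph{partition}, so the next two theorems also hold if the rules are required to allocate the whole cake.

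\begin{theorem}[Main theorem]\label{thm:rel}
The relative-equitable rule satisfies weak Pareto-optimality, population-monotonicity and proportionality. It violates resource-monotonicity.
\end{theorem}

\begin{proof}
The rule gives each agent $i$ the relative value $e(\Gamma)$, that is, the absolute value $e(\Gamma)\,\vabs_i(C)$.

\emph{WPO.} This is Lemma~\ref{lem:maxmin}.

\emph{PM.} Let $\Gamma'$ be a population-reduction of $\Gamma$. The remaining agents could keep their pieces, whose relative values are unchanged. So $e(\Gamma')\ge e(\Gamma)$ by \eqref{eq:maxmin}.

\emph{PROP.} By \eqref{eq:maxmin} it suffices to exhibit one proportional division, and we follow Banach and Knaster. Suppose that $m\ge 1$ agents are unserved, and that each of them gives the remaining cake $[a,c]$ a relative value of at least $m/n$. This holds initially, with $m=n$ and $a=0$. Each unserved agent $i$ marks a point $b_i\in[a,c]$ with $v_i([a,b_i])=1/n$, and an agent with the leftmost mark takes his marked interval. The others value it at most $1/n$, so the supposition now holds for $m-1$. After $n$ steps every agent has $1/n$.

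\emph{Not RM.} Consider the following cake.
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
Slice & 1&2&3\\ \hline\hline
Alice & 1&0&1\\ \hline
Bob & 0&1&0\\ \hline
\end{tabular}
\end{center}
On slices 1--2 both agents can have relative value 1, so Bob's absolute value is 1. Now add slice 3. An interval worth more than half of the cake to Alice contains slice 2 and leaves Bob nothing. So the equitable value is at most $1/2$, and so is Bob's absolute value.
\end{proof}

\begin{remark}
If one is content to discard cake, \eqref{eq:maxmin} has an even quicker proof: choose by compactness a division that maximizes the smallest value, and trim every piece down to that value. Lemma~\ref{lem:exist} shows that nothing has to be discarded, which is part of what \citet{SS} prove.
\end{remark}

\subsection{Absolute-equitable rule: WPO+PM+RM}

\begin{theorem}\label{thm:abs}
The absolute-equitable rule satisfies weak Pareto-optimality and both monotonicity axioms. It violates proportionality.
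\end{theorem}

\begin{proof}
Now each agent gets the absolute value $e(\Gamma)$, and WPO is again Lemma~\ref{lem:maxmin}. After a population-reduction or a cake-enlargement, the agents could keep their pieces, whose absolute values are unchanged. So $e(\Gamma')\ge e(\Gamma)$ by \eqref{eq:maxmin}, which gives PM and RM. Finally, if two agents value the whole cake at 1 and 3, then $e(\Gamma)\le1<3/2$, so PROP fails for the second agent.
\end{proof}

\subsection{Rightmost-mark rule: WPO+PROP+RM}

For two agents, let
\[
h_i=\max\{x\in C:\ \vabs_i([0,x])\le \vabs_i(C)/2\},\qquad h=\max(h_1,h_2).
\]
By continuity, $h_i$ is the rightmost point that halves the cake for agent $i$. The \emph{rightmost-mark rule} of \citet{SS} gives $[h,c]$ to an agent with $h_i=h$, and $[0,h]$ to the other agent.

\begin{theorem}\label{thm:mark}
For two agents, the rightmost-mark rule satisfies envy-freeness, proportionality, weak Pareto-optimality and resource-monotonicity.
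\end{theorem}

\begin{proof}
The agent on the right is indifferent between the two pieces. Hence \emph{both} agents satisfy
\begin{equation}\label{eq:mark}
\vabs_i(X_i)=\vabs_i([0,h])\ge \vabs_i(C)/2\ge \vabs_i([h,c]).
\end{equation}
This gives EF and PROP. When the cake grows, so do the sets defining $h_1$ and $h_2$. Thus $h$ weakly increases, and \eqref{eq:mark} gives RM. In a division strictly better for both agents, the left piece would have to reach beyond $h$. The right piece would then lie in $[h,c]$, which by \eqref{eq:mark} is no improvement for either agent. This gives WPO.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Table~\ref{tab:summary} summarizes what has changed in the proofs.

\begin{table}[h!]
\centering\small
\begin{tabular}{|p{3.7cm}|p{5.3cm}|p{5.3cm}|}
\hline
\textbf{Step} & \textbf{Segal-Halevi and Sziklai} & \textbf{This paper}\\ \hline
Equitable $\pi$-partitions & Borsuk--Ulam theorem, or a two-phase moving-knife procedure & One maximization and the shift of one cut\\ \hline
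Properties of the equitable rules & Five further lemmas and a corollary & One further lemma, giving formula \eqref{eq:maxmin}\\ \hline
Impossibility of RM and of PM & Two cakes, two arguments & One cake, one argument\\ \hline
Rightmost-mark rule & Two cases each for WPO and RM & Formula \eqref{eq:mark}\\ \hline
\end{tabular}
\caption{The original proofs and the present ones.}\label{tab:summary}
\end{table}

Lemmas~\ref{lem:exist} and~\ref{lem:maxmin} do not use additivity. They hold for all valuations of intervals that are continuous in the endpoints, monotone under inclusion and zero on single points. Monotonicity is what allows one cut to move without breaking the rest of the chain \eqref{eq:chain}. It would be interesting to find an equally elementary argument for the non-monotone valuations treated by \citet{BSV} and \citet{BV}.

\end{document}
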